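\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}

\title{Eigenvalue Clustering Along the Whole Central Path\\ for Compressed Sensing Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Newton systems of a matrix-free interior point method (IPM) for $\ell_1$-regularized least squares problems in Compressed Sensing (CS). Fountoulakis, Gondzio and Zhlobich proposed a preconditioner for these systems and proved that it clusters the eigenvalues around one close to optimality. We show that neither their preconditioner nor any diagonal one keeps the condition number bounded along the central path.

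We then remove the restriction to the final iterations. For an $m\times n$ matrix with orthonormal rows, a modified preconditioner that costs four matrix-vector products gives $|\lambda-1|\le\delta_{300k}$ for every eigenvalue $\lambda$ at every point of the central path. Here $k$ is the sparsity of the signal, $\delta_{300k}\le1/4$ is a restricted isometry constant, and the regularization parameter is assumed to dominate the noise. The bound does not depend on the barrier parameter, the ratio $n/m$ or the magnitudes in the signal, and it needs no strict complementarity. It extends to a neighbourhood of the path and to nearly orthonormal rows.

We also bound the condition number in wide neighbourhoods, for random matrices up to the Donoho--Tanner phase transition, and we describe a path-following method that needs $\mathcal O(\log(n/\epsilon))$ matrix-vector products in total.

\medskip\noindent\textbf{Keywords} Matrix-free Interior Point, Preconditioned Conjugate Gradient, Compressed Sensing, Central Path, Restricted Isometry Property.

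\noindent\textbf{Mathematics Subject Classification} 90C06, 90C25, 90C51, 65F08
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a signal $\hat x\in\R^n$ with at most $k\ge1$ nonzero entries is observed through the underdetermined system
\begin{equation}\label{eq:model}
b=A\hat x+e,
\end{equation}
where $A\in\R^{m\times n}$, $\rho=m/n\le1/2$, and $e\in\R^m$ is noise. A standard way to reconstruct $\hat x$ is to choose $\tau>0$ and solve the Basis Pursuit Denoising problem
\begin{equation}\label{eq:bpdn}
\mbox{BPDN:}\qquad\min_{x\in\R^n}\ \tau\|x\|_1+\tfrac12\|Ax-b\|_2^2 .
\end{equation}
Basis Pursuit, which is used for noiseless data, is the limit $\tau\to0$.

In large applications $A$ is available only as an operator. A matrix-free IPM therefore computes its Newton directions by the preconditioned conjugate gradient (PCG) method. After an elementary reduction, each system has the matrix
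\[
H=\Theta^{-1}+A^\T A,
\]
where the positive diagonal matrix $\Theta$ changes at every iteration. The cost of the IPM depends on how well $H$ can be preconditioned. The closest results on this question are the following.
\begin{itemize}
\item \textit{Matrix-free IPM.} Fountoulakis, Gondzio and Zhlobich \cite{FGZ} introduced $P=\Theta^{-1}+\rho I$. Let $A$ have orthonormal rows and let exactly $l$ entries of $\Theta^{-1}$ be smaller than $C$. Their main result \cite[Lemma 1 and Theorem 4]{FGZ} is
\begin{equation}\label{eq:fgz}
|\lambda-1|\le\delta_l+\frac{(3-\rho)^2}{4\rho\,\delta_l\,C}\qquad\forall\,\lambda\in\spec(P^{-1}H),
\end{equation}
where $\delta_l$ is a restricted isometry constant. A similar bound holds for nearly orthonormal rows.
\item \textit{Primal-dual Newton conjugate gradients.} Dassios, Fountoulakis and Gondzio \cite{DFG} extended this preconditioner to smoothed problems with redundant dictionaries. They analyse its limiting behaviour near the solution.
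\item \textit{IPM for sparse Fourier recovery.} Kuang, Rao, Montoison, Pacaud and Anitescu \cite{KRMPA} use a related preconditioner. They prove asymptotic bounds on the condition number under strict complementarity.
\item \textit{Iteratively reweighted least squares.} K\"ummerle, Mayrink Verdun and St\"oger \cite{KMS} apply the Woodbury formula to weights that are constant outside a set of large entries. For a small smoothing parameter this leaves a smaller, well-conditioned system.
\end{itemize}
These results concern the last stage of the algorithm. For \eqref{eq:fgz} that stage begins late: at the central point with barrier parameter $\mu$, the right-hand side is at least one unless $\mu<\rho\tau^2/12$. The noiseless experiments of \cite{FGZ} use values of $\tau$ down to $10^{-10}$. A better proof alone cannot cover the whole path, because $P^{-1}H$ has condition number at least $1+2\mu/\tau^2$ there (Proposition~\ref{prop:lower}).

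In this paper we prove clustering for all values of $\mu$. We embed $P$ in a family of preconditioners $Q$ which treat a scalar part of $\Theta$ exactly. Our main result, Theorem~\ref{thm:main}, contains the following statement. If $A$ has orthonormal rows, $\delta_{300k}\le1/4$ and $\|e\|_2\le\tau\sqrt{k/\rho}$, then
\[
|\lambda-1|\le\delta_{300k}\qquad\forall\,\lambda\in\spec(Q^{-1}H)
\]
\emph{at every point of the central path}. Both the hypothesis on $\Theta$ and the second term of \eqref{eq:fgz} are gone. To our knowledge this is the first clustering bound for these systems that holds along the whole path. The theorem also shows that $P$ itself works at every strictly feasible point with duality gap at most $2\tau^2k/\rho$, however badly centred the point is.

The proof has two ingredients. First, clustering is controlled by the trace of a diagonal matrix derived from $\Theta$, so no gap between large and small entries is needed. Second, the residual $b-Ax$ is bounded uniformly near the central path. This bounds the trace by $\mathcal O(k)$ once $2\mu/\tau^2$ is subtracted from the scaling.

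Section~\ref{sec:matrices} derives the consequences of the restricted isometry property that we need. Section~\ref{sec:ipm} states the primal--dual problems and bounds the residual. Section~\ref{sec:pcg} defines the preconditioner and proves the spectral bounds. Section~\ref{sec:complexity} gives a path-following method with a logarithmic iteration count and treats the phase transition. We assume exact arithmetic and have not optimized the constants.

\section{Restricted Isometry Properties of the Measurement Matrix}\label{sec:matrices}

We use the two properties of CS matrices singled out in \cite{FGZ}, with the same normalization.
\begin{itemize}
\item \textbf{P1:} The number $\eta=\|AA^\T-I\|_2$ is small. The rows are orthonormal when $\eta=0$.
\item \textbf{P2:} The restricted isometry property (RIP) holds, that is, the constant $\delta_l$ defined next is small for a suitable $l$.
\end{itemize}

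\begin{definition}
The constant $\delta_l$ is the largest value of $\|\rho^{-1}B^\T B-I\|_2$ over all matrices $B$ formed by at most $l$ columns of $A$.
\end{definition}

For example, random partial Fourier matrices have $\eta=0$, and with high probability $\delta_l$ is small once $m$ exceeds a multiple of $l\log^4n$ \cite{RV}. Throughout we write
\[
E=\rho^{-1}A^\T A-I,\qquad\kappa=\sqrt{k/\rho}.
\]
The support of $\hat x$ is denoted by $\cB$ and its complement by $\cN$. The entries of a diagonal matrix $D$ are denoted by $D_j$.

Property \textbf{P2} bounds the principal submatrices of $E$. The first lemma passes from sets of indices to fractional weights. Its proof is a sampling argument in the style of Maurey. For $T=\emptyset$ it can also be deduced from the variational formula of McDonald, Pontil and Stamos \cite{MPS} for the $k$-support norm of \cite{AFS}.

\begin{lemma}\label{lem:weighted}
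Let $l,p\ge0$ be integers. Let $Y$ be a symmetric matrix whose principal submatrices of order at most $l+2p$ have norm at most $\delta$. Let $D$ be diagonal with $0\le D_j\le1$, and suppose that $\sum_{j\notin T}D_j\le p$ for some set $T$ with $|T|\le l$. Then $\|D^{1/2}YD^{1/2}\|_2\le\delta$.
\end{lemma}

\begin{proof}
The polytope $\{d\in[0,1]^n:\sum_{j\notin T}d_j\le p\}$ has its vertices in $\{0,1\}^n$. Hence there is a random set $U$ with $|U\setminus T|\le p$ and $\Pr(j\in U)=D_j$ for all $j$. Given a unit vector $h$, let $X_j=h_j/\sqrt{D_j}$ for $j\in U$ and $X_j=0$ otherwise. Then $\mathbb EX=D^{1/2}h$ and $\mathbb E\|X\|_2^2\le1$. Let $X'$ be an independent copy of $X$. The supports of $X$ and $X'$ together contain at most $l+2p$ indices, so
\[
|h^\T D^{1/2}YD^{1/2}h|=|\mathbb E\,X^\T YX'|\le\delta\,(\mathbb E\|X\|_2)^2\le\delta .\qedhere
\]
\end{proof}

Next, a short vector cannot be strongly correlated with many columns. If $B$ consists of $l$ columns of $A$, then $\|B^\T r\|_2^2\le(1+\delta_l)\rho\|r\|_2^2$. Therefore, for $t>0$,
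\begin{equation}\label{eq:count}
(1+\delta_l)\rho\|r\|_2^2\le lt^2\quad\Longrightarrow\quad\#\{j:|(A^\T r)_j|>t\}<l .
\end{equation}
This argument is used in \cite{BC,FTZ} to bound the support of the minimizer of \eqref{eq:bpdn}. We will apply it to interior points.

Finally, we need dual certificates. The next lemma is a standard consequence of the RIP \cite{CT,Candes}. We include the proof to fix the constants.

\begin{lemma}\label{lem:cert}
Let $\delta_{3k}\le1/4$. For every $\sigma\in[-1,1]^{\cB}$ there is $r^0\in\R^m$ with $\|r^0\|_2\le\frac32\kappa$ such that $g^0=A^\T r^0$ satisfies $g^0_\cB=\sigma$ and $\|g^0_\cN\|_\infty\le\frac13$.
\end{lemma}

\begin{proof}
Fix $h\in\R^n$. Split $\cN$ into consecutive blocks $T_1,T_2,\dots$ of size $k$, the last possibly shorter, in order of decreasing $|h_j|$. Then $\sum_{i\ge2}\|h_{T_i}\|_2\le\|h_\cN\|_1/\sqrt k$. Let $h'$ be the restriction of $h$ to $\cB\cup T_1$. Since $h'=h-\sum_{i\ge2}h_{T_i}$, property \textbf{P2} gives
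\[
\tfrac34\|h'\|_2^2\le\rho^{-1}\|Ah'\|_2^2\le\|h'\|_2\Bigl(\sqrt{\tfrac5{4\rho}}\,\|Ah\|_2+\frac{\|h_\cN\|_1}{4\sqrt k}\Bigr).
\]
Consequently
\[
\sigma^\T h_\cB\le\sqrt k\,\|h'\|_2\le\tfrac32\kappa\|Ah\|_2+\tfrac13\|h_\cN\|_1 .
\]
The right-hand side is the support function of the compact convex set
\[
\{A^\T r-y:\ \|r\|_2\le\tfrac32\kappa,\ y_\cB=0,\ \|y\|_\infty\le\tfrac13\}.
\]
As $h$ was arbitrary, this set contains $\sigma$ extended by zeros, which is the claim.
\end{proof}

\section{Primal--Dual Problems and the Central Path}\label{sec:ipm}

Following \cite{FGZ}, put $x=u-v$, $z=[u\,;v]$ and $F^\T=[A\ \ {-A}]$. Problem \eqref{eq:bpdn} becomes
\[
\min_{z\ge0}\ \tau1_{2n}^\T z+\tfrac12\|F^\T z-b\|_2^2 .
\]
The dual slack is $s=[s^+;s^-]=\tau1_{2n}+F(F^\T z-b)$. Equivalently,
\begin{equation}\label{eq:slack}
s^+=\tau(1_n-g),\qquad s^-=\tau(1_n+g),\qquad\mbox{where}\quad g=A^\T r,\quad r=(b-Ax)/\tau .
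\end{equation}
A pair $(z,s)$ satisfying \eqref{eq:slack} is \emph{feasible} if $z,s\ge0$, and \emph{strictly feasible} if $z,s>0$. Its duality gap is $z^\T s$. With $Z=\diag(z)$ and $S=\diag(s)$, the central path consists of the strictly feasible pairs with $ZS1_{2n}=\mu1_{2n}$, $\mu>0$.

For $0\le\beta\le1/2$ we call a strictly feasible pair \emph{$(\mu,\beta)$-central} if
\begin{equation}\label{eq:nbhd}
\|ZS1_{2n}-\mu1_{2n}\|_\infty\le\beta\mu,\qquad\|ZS1_{2n}-\mu1_{2n}\|_2\le\beta\kappa\mu .
\end{equation}
Since $\kappa\ge1$, this set contains the usual Euclidean neighbourhood of radius $\beta$ \cite{Wright}. It also contains the $\ell_\infty$ neighbourhood of radius $\beta\sqrt{k/(2m)}$ when $k\le m$.

Write $S^{-1}Z=\diag(\Theta_u,\Theta_v)$ and $\Theta=\Theta_u+\Theta_v$. The Newton system for $\Delta z$ has the matrix
\[
\mathcal H=\diag(\Theta_u^{-1},\Theta_v^{-1})+FF^\T .
\]
With $\Omega=(\Theta_u\Theta_v\Theta)^{-1/2}$, direct multiplication shows that
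\begin{equation}\label{eq:reduce}
\mathcal H=V^\T\begin{bmatrix}H&0\\0&I\end{bmatrix}V,\qquad
V=\begin{bmatrix}I&-I\\ \Omega\Theta_v&\Omega\Theta_u\end{bmatrix},\qquad H=\Theta^{-1}+A^\T A .
\end{equation}
Systems with $V$ are solved in $\mathcal O(n)$ operations. A preconditioner $Q$ for $H$ thus gives the preconditioner
\begin{equation}\label{eq:block}
\mathcal Q=V^\T\diag(Q,I)V
\end{equation}
for $\mathcal H$. The spectrum of $\mathcal Q^{-1}\mathcal H$ consists of $n$ eigenvalues equal to one and the $n$ eigenvalues of $Q^{-1}H$. For $Q=P$ we recover the block preconditioner of \cite{FGZ}.

We now bound $r$. Let $\bar e=e/\tau$, let $r^0\in\R^m$ be arbitrary, and let $g^0=A^\T r^0$. We have $\tau(r-\bar e)=A(\hat x-x)$ and
\[
2(r-r^0)^\T(r-\bar e)=\|r\|_2^2-\|r^0\|_2^2-\|\bar e\|_2^2+\|r-r^0-\bar e\|_2^2 .
\]
Hence
\begin{equation}\label{eq:basic}
\|r\|_2^2-\|r^0\|_2^2-\|\bar e\|_2^2\le\frac2\tau(g-g^0)^\T(\hat x-x).
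\end{equation}
We call $r^0$ a \emph{certificate with margin} $\alpha\in(0,1]$ if $g^0_\cB=\sgn\hat x_\cB$ and $\|g_\cN^0\|_\infty\le1-\alpha$.

\begin{lemma}\label{lem:feasible}
If $r^0$ is a certificate with margin $\alpha$, then every feasible pair satisfies
\begin{equation}\label{eq:feasible}
\|r\|_2^2+\frac{2\alpha}\tau\sum_{j\in\cN}(u_j+v_j)\le\frac{2z^\T s}{\tau^2}+\|r^0\|_2^2+\|\bar e\|_2^2 .
\end{equation}
In particular, if $\delta_{3k}\le1/4$ and $\|e\|_2\le\tau\kappa$, then $\|r\|_2^2\le2z^\T s/\tau^2+\frac{13}4\kappa^2$.
\end{lemma}

\begin{proof}
Since $\|g\|_\infty\le1$, we have $(g-g^0)^\T\hat x\le0$. By \eqref{eq:slack},
\[
(g-g^0)^\T x=(1_n-g^0)^\T u+(1_n+g^0)^\T v-\frac{z^\T s}\tau\ge\alpha\sum_{j\in\cN}(u_j+v_j)-\frac{z^\T s}\tau .
\]
Substitution in \eqref{eq:basic} gives \eqref{eq:feasible}. For the last claim use Lemma~\ref{lem:cert} with $\sigma=\sgn\hat x_\cB$.
\end{proof}

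This bound grows with the duality gap. Near the central path the dependence on the gap can be removed altogether. The idea is to let the certificate interpolate the current vector $g$ on $\cB$, in place of the signs of $\hat x$.

\begin{lemma}\label{lem:central}
Let $\delta_{3k}\le1/4$, $\eta\le1/4$ and $\|e\|_2\le\tau\kappa$. For all $\mu>0$ and $\beta\le1/2$, every $(\mu,\beta)$-central pair satisfies
\[
\|g\|_2^2\le18\kappa^2,\qquad\|r\|_2^2\le24\kappa^2 .
\]
\end{lemma}

\begin{proof}
Take $r^0$ from Lemma~\ref{lem:cert} with $\sigma=g_\cB$, so that $(g-g^0)^\T\hat x=0$. Put $\theta=2\mu/\tau^2$, $\omega_j^+=u_js_j^+/\mu$ and $\omega_j^-=v_js_j^-/\mu$. By \eqref{eq:slack},
\[
x_j=\frac{\tau\theta}2\Bigl(\frac{\omega_j^+}{1-g_j}-\frac{\omega_j^-}{1+g_j}\Bigr)
=\frac{\tau\theta}2\Bigl(\xi_j+\omega_j\frac{2g_j}{1-g_j^2}\Bigr),
\]
where
\[
\xi_j=\omega_j^+-\omega_j^-,\qquad\omega_j=\tfrac12(1+g_j)\omega_j^++\tfrac12(1-g_j)\omega_j^- .
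\]
Conditions \eqref{eq:nbhd} give $\omega_j\in[\frac12,\frac32]$ and $\|\xi\|_2\le\sqrt2\beta\kappa\le0.71\kappa$.

The function $\ell(t)=-\log(1-t^2)$ is convex on $(-1,1)$. It has derivative $2t/(1-t^2)$ and satisfies $t^2\le\ell(t)\le t^2/(1-t^2)$. For $j\in\cN$ we have $|g_j^0|\le1/3$, and therefore
\[
\omega_j(g_j-g_j^0)\frac{2g_j}{1-g_j^2}\ge\omega_j\bigl(\ell(g_j)-\ell(g_j^0)\bigr)\ge\tfrac12g_j^2-\tfrac{27}{16}(g_j^0)^2 .
\]
For $j\in\cB$ the same inequalities hold because $g_j=g_j^0$. Summing over $j$ and using \eqref{eq:basic}, we obtain
\[
\Bigl[\|r\|_2^2-\tfrac{13}4\kappa^2\Bigr]
+\theta\Bigl[\tfrac12\|g\|_2^2-\tfrac{27}{16}\|g^0\|_2^2-\|\xi\|_2\bigl(\|g\|_2+\|g^0\|_2\bigr)\Bigr]\le0 .
\]
By \textbf{P1}, $\frac34\|r\|_2^2\le\|g\|_2^2\le\frac54\|r\|_2^2$ and $\|g^0\|_2\le1.68\kappa$. Suppose that $\|g\|_2^2>18\kappa^2$. Then the first bracket is positive. The second is at least
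\[
\bigl(9-\tfrac{27}{16}\cdot1.68^2-0.71(\sqrt{18}+1.68)\bigr)\kappa^2>0.03\kappa^2 ,
\]
a contradiction. Thus $\|g\|_2^2\le18\kappa^2$ and $\|r\|_2^2\le\frac43\|g\|_2^2\le24\kappa^2$.
\end{proof}

The condition $\|e\|_2\le\tau\kappa$ says that the regularization dominates the noise. Conditions of this kind are used to guarantee that the minimizer of \eqref{eq:bpdn} is sparse \cite{FTZ}. For noiseless data it holds for every $\tau>0$. The tail of a compressible signal can be absorbed in $e$.

\section{Preconditioning Along the Central Path}\label{sec:pcg}

We first explain why $P$ has to be modified. On the central path,
\begin{equation}\label{eq:thetapath}
\Theta_j=\frac\mu{(s_j^+)^2}+\frac\mu{(s_j^-)^2}=\theta+\theta\,\phi(g_j),\qquad
\theta=\frac{2\mu}{\tau^2},\qquad\phi(t)=\frac{t^2(3-t^2)}{(1-t^2)^2}.
\end{equation}
Note that $\phi\ge0$ on $(-1,1)$ and
\begin{equation}\label{eq:phi}
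\phi(t)\le5t^2\qquad\mbox{for }|t|\le1/2 .
\end{equation}
In particular $\Theta\succeq\theta I$. If $C>1/\theta$ in \eqref{eq:fgz}, then $l=n$ and $\delta_l\ge1$. If $C\le1/\theta$, the right-hand side of \eqref{eq:fgz} is at least $(3-\rho)\sqrt{\theta/\rho}$. So that bound is smaller than one only if $\mu<\rho\tau^2/12$. The next proposition shows that the loss of clustering for large $\mu$ is real. We write $\cond$ for the ratio of the largest to the smallest eigenvalue.

\begin{proposition}\label{prop:lower}
Let $\eta=0$. At the central point with parameter $\mu$ we have $\cond(P^{-1}H)\ge1+\theta$. Moreover, $\cond(L^{-1}H)\ge1+(1-\delta_1)\rho\theta$ for every positive diagonal matrix $L$.
\end{proposition}

\begin{proof}
For a unit vector $h$ put $a=h^\T\Theta^{-1}h\le1/\theta$. If $Ah=0$, then
\[
\frac{h^\T Hh}{h^\T Ph}=\frac a{a+\rho}\le\frac1{1+\rho\theta}.
\]
If $h$ lies in the row space of $A$, this quotient equals $(a+1)/(a+\rho)\ge(1+\theta)/(1+\rho\theta)$. This proves the first claim.

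For the second, take a unit vector $h$ with $Ah=0$ and flip the signs of its entries independently at random. This does not change $h^\T Lh$. It changes $h^\T Hh$ from $a$ to a random number with mean $a+\sum_j(A^\T A)_{jj}h_j^2\ge a+(1-\delta_1)\rho$.
\end{proof}

The obstruction is the scalar part $\theta I$ of $\Theta$, so we treat it exactly. Let $\theta\ge0$ and let $\Lambda\succeq0$ be diagonal, with $W=\theta I+\Lambda\succ0$. Put
\[
R=(I+\theta A^\T A)^{-1},\qquad\rho_\theta=\frac\rho{1+\theta},\qquad D=\rho_\theta\Lambda(I+\rho_\theta\Lambda)^{-1},
\]
and define the positive definite matrix $Q=Q(\theta,\Lambda)$ by
\begin{equation}\label{eq:Q}
\boxed{Q^{-1}=\theta R+\rho_\theta^{-1}RDR.}
\end{equation}
Then $Q(0,\Theta)=P$. For orthonormal rows $R=I-\frac\theta{1+\theta}A^\T A$, so applying $Q^{-1}$ takes four products with $A$ or $A^\T$ and $\mathcal O(n)$ further operations. In general $R=I-\theta A^\T(I+\theta AA^\T)^{-1}A$. This requires an inner solve, whose condition number is at most $(1+\eta)/(1-\eta)$ for every $\theta$.

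The next lemma is a Woodbury-type identity, with the same splitting of the weights as in \cite{KMS}. What matters for us is that the inverse is a \emph{sum} of two positive semidefinite terms. A relative error in one term is then not amplified.

\begin{lemma}\label{lem:shift}
Let $H_W=W^{-1}+A^\T A$, $E_\theta=\rho_\theta^{-1}A^\T AR-I$ and $M=I+D^{1/2}E_\theta D^{1/2}$. Suppose that $\spec(M)\subset[\sigma_-,\sigma_+]$ with $0<\sigma_-\le1\le\sigma_+$. Then
\begin{equation}\label{eq:identity}
H_W^{-1}=\theta R+\rho_\theta^{-1}RD^{1/2}M^{-1}D^{1/2}R,
\end{equation}
and $\spec(Q^{-1}H_W)\subset[\sigma_-,\sigma_+]$.
\end{lemma}

\begin{proof}
Let $G=A^\T AR$, so that $I-\theta G=R$. Then
\[
I+WA^\T A=(I+\Lambda G)R^{-1},\qquad W=\theta(I+\Lambda G)+\Lambda R .
\]
Hence
\[
H_W^{-1}=(I+WA^\T A)^{-1}W=\theta R+R(I+\Lambda G)^{-1}\Lambda R .
\]
Since $I+\Lambda G=(I+\rho_\theta\Lambda)(I+DE_\theta)$, we have
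\[
\rho_\theta(I+\Lambda G)^{-1}\Lambda=(I+DE_\theta)^{-1}D=D^{1/2}M^{-1}D^{1/2}.
\]
This proves \eqref{eq:identity}. Comparison with \eqref{eq:Q} gives $\sigma_+^{-1}Q^{-1}\preceq H_W^{-1}\preceq\sigma_-^{-1}Q^{-1}$.
\end{proof}

If $\eta=0$ or $\theta=0$, then $E_\theta=E$. In general
\[
I+E_\theta=\rho^{-1}A^\T\bigl[(1+\theta)(I+\theta AA^\T)^{-1}\bigr]A .
\]
For $\eta<1$ the matrix in brackets has its eigenvalues in $[(1+\eta)^{-1},(1-\eta)^{-1}]$. Hence every principal submatrix of $E_\theta$ of order at most $l$ has norm at most
\begin{equation}\label{eq:bardelta}
\bar\delta_l=\frac{\delta_l+\eta}{1-\eta}.
\end{equation}

The case $\theta=0$ already sharpens \eqref{eq:fgz} under its own hypotheses. The first bound below does not use \textbf{P1}, and the second removes the factor $1/\rho$.

\begin{corollary}\label{cor:fgz}
If at most $l$ entries of $\Theta^{-1}$ are smaller than $C$, and $\delta_l>0$, then
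\[
|\lambda-1|\le\min\Bigl\{\delta_{l+2\lceil m/C\rceil},\ \ \delta_l+\frac{(1+\eta)(1+\delta_l)}{\delta_l\,C}\Bigr\}\qquad\forall\,\lambda\in\spec(P^{-1}H).
\]
\end{corollary}

\begin{proof}
Here $D=\rho P^{-1}$ and $P^{-1/2}HP^{-1/2}=I+D^{1/2}ED^{1/2}$. Outside a set $T$ of at most $l$ indices we have $D_j\le\rho/C$, so Lemma~\ref{lem:weighted} gives the first bound.

Partition $D^{1/2}ED^{1/2}$ according to $T$. The diagonal blocks have norms at most $\delta_l$ and $(1+\eta)/C$. The off-diagonal block has norm at most $c$, where $c^2=(1+\eta)(1+\delta_l)/C$. For $a_1^2+a_2^2=1$, the inequality $2ca_1a_2\le c^2a_1^2/\delta_l+\delta_la_2^2$ gives
\[
\delta_la_1^2+2ca_1a_2+\frac{1+\eta}Ca_2^2\le\delta_l+\frac{c^2}{\delta_l}.\qedhere
\]
\end{proof}

We can now prove the main result, in which nothing is assumed about $\Theta$.

\begin{theorem}\label{thm:main}
Let $b=A\hat x+e$, where $\hat x$ has at most $k$ nonzero entries and $\|e\|_2\le\tau\sqrt{k/\rho}$. Let $(z,s)$ be strictly feasible. In both cases below $\mathcal Q^{-1}\mathcal H$ has $n$ eigenvalues equal to one, and its other $n$ eigenvalues $\lambda$ are bounded as follows.
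\begin{enumerate}
\item Let $\delta_{300k}\le1/4$ and $\eta\le1/4$. Let $(z,s)$ be $(\mu,\beta)$-central for any $\mu>0$ and $\beta\le1/2$. Take $Q=Q(\theta,\Lambda)$ with
\[
\theta=\frac{2\mu}{\tau^2},\qquad\Lambda_j=\frac\mu{(s_j^+)^2}+\frac\mu{(s_j^-)^2}-\theta .
\]
Then
\begin{equation}\label{eq:main}
\boxed{\frac{1-\bar\delta_{300k}}{1+\beta}\le\lambda\le\frac{1+\bar\delta_{300k}}{1-\beta}.}
\end{equation}
In particular, for orthonormal rows $|\lambda-1|\le\delta_{300k}$ on the whole central path.
\item Let $\delta_{53k}\le1/4$ and $z^\T s\le2\tau^2k/\rho$. Take $Q=P$. Then $|\lambda-1|\le\delta_{53k}$. Neither centrality nor \textbf{P1} is required.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:reduce} and \eqref{eq:block} it suffices to bound $\spec(Q^{-1}H)$. In both cases let $T=\{j:|g_j|>1/2\}$.

\emph{Case 1.} By \eqref{eq:slack}, $\Lambda_j=\theta\phi(g_j)\ge0$, so $Q$ is well defined. Lemma~\ref{lem:central} gives $\rho\|r\|_2^2\le24k$. Hence $|T|<120k$ by \eqref{eq:count}. By \eqref{eq:phi} and Lemma~\ref{lem:central},
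\[
\sum_{j\notin T}D_j\le\frac{\rho\theta}{1+\theta}\sum_{j\notin T}\phi(g_j)\le5\rho\|g\|_2^2\le90k .
\]
Apply Lemma~\ref{lem:weighted} with $Y=E_\theta$, $l=120k$ and $p=90k$. In view of \eqref{eq:bardelta} it gives $\|M-I\|_2\le\bar\delta_{300k}\le2/3$. Lemma~\ref{lem:shift} then yields
\[
(1-\bar\delta_{300k})Q\preceq H_W\preceq(1+\bar\delta_{300k})Q .
\]
Finally,
\begin{equation}\label{eq:thetaprod}
\Theta_j=\frac{u_js_j^+}{(s_j^+)^2}+\frac{v_js_j^-}{(s_j^-)^2},
\end{equation}
so \eqref{eq:nbhd} implies $(1-\beta)W\preceq\Theta\preceq(1+\beta)W$. Therefore $(1+\beta)^{-1}H_W\preceq H\preceq(1-\beta)^{-1}H_W$, and \eqref{eq:main} follows.

\emph{Case 2.} Lemma~\ref{lem:feasible} gives $\rho\|r\|_2^2\le\frac{29}4k$. Hence $|T|<37k$ by \eqref{eq:count}. For $j\notin T$ we have $s_j^\pm\ge\tau/2$. With $D=\rho P^{-1}$, formula \eqref{eq:thetaprod} gives
\[
\sum_{j\notin T}D_j\le\rho\sum_{j\notin T}\Theta_j\le\frac{4\rho\,z^\T s}{\tau^2}\le8k .
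\]
Lemma~\ref{lem:weighted} with $l=37k$ and $p=8k$ shows that $P^{-1/2}HP^{-1/2}-I=D^{1/2}ED^{1/2}$ has norm at most $\delta_{53k}$.
\end{proof}

The preconditioner in Case 1 uses no knowledge of $k$ or of the support. For orthonormal rows, \eqref{eq:main} places the spectrum in $[\frac12,\frac52]$. PCG therefore reduces the error in the energy norm by a factor $\epsilon$ in at most $\lceil\log_2(2/\epsilon)\rceil$ iterations, each with six matrix-vector products. This holds at every iterate of any feasible IPM that stays in the neighbourhood \eqref{eq:nbhd}, such as the short-step and predictor-corrector methods \cite{Wright}.

Long-step methods use the wider neighbourhood $z_js_j\ge\gamma\mu$, where $\gamma\in(0,1]$. There we obtain a bound on the condition number in place of clustering. It does not require a small restricted isometry constant.

\begin{theorem}\label{thm:wide}
Let $\eta=0$ and let $r^0$ be a certificate with margin $\alpha$. Let $l\ge1$ and $0<\sigma_-\le1\le\sigma_+$, and suppose that $\spec(\rho^{-1}B^\T B)\subset[\sigma_-,\sigma_+]$ whenever $B$ consists of at most $k+l$ columns of $A$. Let $(z,s)$ be strictly feasible, put $\mu=z^\T s/(2n)$, and assume that
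\[
z_js_j\ge\gamma\mu\quad\forall\,j,\qquad2z^\T s\ge\tau^2\|r^0\|_2^2+\|e\|_2^2 .
\]
Let $\theta$ be the $(k+l+1)$-th largest entry of $\Theta$, and let $\Lambda_j=\max\{\Theta_j-\theta,0\}$. Then $Q=Q(\theta,\Lambda)$ satisfies
\[
\spec(Q^{-1}H)\subset[\sigma_-,\chi\sigma_+],\qquad\chi=8\Bigl(\frac n{\alpha\gamma l}\Bigr)^2 .
\]
\end{theorem}

\begin{proof}
Since $\sigma_->0$, we have $k+l\le m<n$, so $\theta$ is defined. Inequality \eqref{eq:feasible} gives $\sum_{j\in\cN}(u_j+v_j)\le4n\mu/(\alpha\tau)$. Thus $u_j+v_j\le4n\mu/(\alpha\tau l)$ for all but at most $k+l$ indices. Moreover, for every $j$,
\[
\frac{2\gamma\mu}{\tau^2}\le\frac{\gamma\mu}{(s_j^+)^2}+\frac{\gamma\mu}{(s_j^-)^2}\le\Theta_j\le\frac{(u_j+v_j)^2}{\gamma\mu}.
\]
It follows that $\theta\le\chi\min_j\Theta_j$. Since $W_j=\max\{\Theta_j,\theta\}$, we get $\Theta\preceq W\preceq\chi\Theta$, and hence $H_W\preceq H\preceq\chi H_W$. The matrix $D$ has at most $k+l$ nonzero entries, all in $[0,1]$, so $\spec(M)\subset[\sigma_-,\sigma_+]$. Lemma~\ref{lem:shift} finishes the proof.
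\end{proof}

Suppose that $\eta=0$, $\delta_{53k}\le1/4$ and $\|e\|_2\le\tau\kappa$. By Lemma~\ref{lem:cert}, Theorem~\ref{thm:wide} applies with $\alpha=2/3$ and $l=k$ whenever Case 2 of Theorem~\ref{thm:main} does not. The two results together bound the condition number by $30(n/(\gamma k))^2$ on the entire wide neighbourhood. Unlike \eqref{eq:main}, this bound depends on $n/k$.

\section{Computational Complexity}\label{sec:complexity}

In this section $A$ has orthonormal rows.

\subsection{A path-following method with logarithmic iteration count}

The authors of \cite{FGZ} set the goal of an IPM with $\mathcal O(\log n)$ iterations of cost $\mathcal O(n\log n)$ each. We show that a variant with curved steps attains it. The variant keeps $z,s>0$ and $ZS1_{2n}=\mu1_{2n}$ exactly, and allows a residual in the dual constraint. Parametrizations of this type are used in \cite{Permenter,AM} and are related to smoothing methods \cite{CH}.

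Put $a_\theta=\tau(1+\theta)/\rho$. For $\theta>0$ the relation
\begin{equation}\label{eq:param}
w=a_\theta g+\frac{\tau\theta g^3}{1-g^2}
\end{equation}
is an increasing bijection between $g\in(-1,1)$ and $w\in\R$. Define $\psi_\theta(w)=w-a_\theta g$, and let $\psi_0$ be soft thresholding at the level $a_0$. These functions act on vectors componentwise. Evaluating $\psi_\theta$ means solving a scalar cubic equation, which we count as $\mathcal O(1)$ operations. Differentiation gives
\[
\psi_\theta'(w)=\frac{\rho_\theta\theta\phi(g)}{1+\rho_\theta\theta\phi(g)},
\]
which is the formula for the entries of $D$ in Case 1 of Theorem~\ref{thm:main}. Since $|g|\le|w|/a_\theta$, we have
\begin{equation}\label{eq:slope}
0\le\psi_\theta'\le1,\qquad\psi_\theta'(w)\le5\rho\,w^2/a_\theta^2\quad\mbox{for }|w|\le a_\theta/2 .
\end{equation}

Let $\mu=\theta\tau^2/2$. A vector $w$ determines $g$ by \eqref{eq:param}, and then the positive pair $s=\tau[1_n-g\,;1_n+g]$, $z=\mu S^{-1}1_{2n}$. For this pair $x=\tau\theta g+\psi_\theta(w)$. It lies on the central path exactly when $\tau g=A^\T(b-Ax)$. After multiplication by $\rho_\theta^{-1}R$ this equation reads
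\begin{equation}\label{eq:w}
w+E\psi_\theta(w)=\rho^{-1}A^\T b .
\end{equation}
We store $w$ in the form $w=\rho^{-1}A^\T b-Ey$. With $D=\diag(\psi_\theta'(w))$, a Newton step for \eqref{eq:w} replaces $y$ by $\psi_\theta(w)+D^{1/2}q$, where
\begin{equation}\label{eq:newton}
(I+D^{1/2}ED^{1/2})\,q=D^{1/2}E\bigl(y-\psi_\theta(w)\bigr).
\end{equation}
The matrix of this system is the matrix $M$ of Lemma~\ref{lem:shift}. The method halves $\mu$ after every step.

\medskip
\noindent\textbf{Matrix-Free Path Following with Curved Steps.} Set $y^0=0$ and $\theta_0=\|b\|_2/\tau$. For $t=0,1,\dots$:
\begin{enumerate}
\item Set $\theta=\theta_t$, $y=y^t$, $w=\rho^{-1}A^\T b-Ey$ and $D=\diag(\psi_\theta'(w))$.
\item Apply one or more conjugate gradient steps to \eqref{eq:newton}, starting from zero, to obtain $\tilde q$.
\item Set $y^{t+1}=\psi_\theta(w)+D^{1/2}\tilde q$ and $\theta_{t+1}=\theta_t/2$.
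\end{enumerate}

\begin{theorem}\label{thm:alg}
Let $\eta=0$, $K=2\cdot10^4\,k$, $\delta_{2K}\le1/8$, $\|e\|_2\le\tau\kappa$ and $\tau\le\|b\|_2$. Let $x^*$ minimize \eqref{eq:bpdn}. Then
\[
\|y^t-x^*\|_2\le80\sqrt k\,\rho^{-1}\,2^{-t/2}\,\|b\|_2\qquad\forall\,t\ge0 .
\]
Thus the error is at most $\epsilon\|b\|_2$ after $\mathcal O(\log(n/\epsilon))$ iterations. With a fixed number of conjugate gradient steps, each iteration takes $\mathcal O(1)$ products with $A$ or $A^\T$ and $\mathcal O(n)$ further operations.
\end{theorem}

The case $\tau>\|b\|_2$ is trivial, since then $x^*=0$.

\begin{proof}
\emph{Norms.} Let $\|h\|_{(K)}$ be the Euclidean norm of the $K$ entries of $h$ of largest magnitude. Its dual norm $\|\cdot\|_*$ is the $K$-support norm \cite{AFS}, whose unit ball is the convex hull of the $K$-sparse unit vectors. For such a vector, $\|Eh\|_{(K)}\le1/8$ and $\rho\|Eh\|_2^2=(1-2\rho)\rho^{-1}\|Ah\|_2^2+\rho\le9/8$. By convexity, for all $h$,
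\begin{equation}\label{eq:norms}
\|h\|_2\le\|h\|_*,\qquad\|Eh\|_{(K)}\le\tfrac18\|h\|_*,\qquad\rho\|Eh\|_2^2\le\tfrac98\|h\|_*^2 .
\end{equation}
Call a diagonal matrix $L$ \emph{admissible} if $|L_j|\le1$ and $\sum_j|L_j|\le K$. Then
\begin{equation}\label{eq:adm}
\||L|^{1/2}h\|_2\le\|h\|_{(K)},\qquad\||L|^{1/2}h\|_*\le\|h\|_2,\qquad\|LEh\|_*\le\tfrac18\|h\|_* .
\end{equation}
The first inequality holds because $\sum_j|L_j|h_j^2$ is largest when the weight is placed on the $K$ largest entries. The second is its dual. The third follows from these two and \eqref{eq:norms}.

\emph{The minimizer.} Let $g^*=A^\T(b-Ax^*)/\tau$ and
\[
w^*=x^*+a_0g^*=\rho^{-1}A^\T b-Ex^* .
\]
Optimality gives $x^*=\psi_0(w^*)$, and $x^*$ defines a feasible pair with zero gap. So $\rho\|g^*\|_2^2\le4k$ by Lemma~\ref{lem:feasible}. By \eqref{eq:count}, the set $T^*=\{j:|g_j^*|>1/4\}$ has fewer than $72k$ elements. It contains the support of $x^*$.

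Put $d_\theta=a_0\sqrt{\theta(1+\theta)}$, so that $a_0\max\{\theta,\sqrt\theta\}\le d_\theta\le a_\theta$. We claim that
\begin{equation}\label{eq:bias}
\|\psi_\theta(w^*)-x^*\|_*\le10\sqrt k\,d_\theta .
\end{equation}
For a scalar $w\ge0$, with $g$ given by \eqref{eq:param}, let
\[
\Delta=\psi_\theta(w)-\psi_0(w)=\min\{w,a_0\}-a_\theta g .
\]
Since $a_\theta g\le\min\{w,a_\theta\}$, we have $\Delta\ge-a_0\theta$. Also $\Delta\le a_0(1-g)$ and $\Delta\le\psi_\theta(w)\le\tau\theta/(1-g)$, so $\Delta\le\sqrt{a_0\tau\theta}\le a_0\sqrt\theta$. Both functions are odd, so $|\psi_\theta-\psi_0|\le d_\theta$ everywhere. The entries in $T^*$ therefore contribute at most $\sqrt{72k}\,d_\theta$ to \eqref{eq:bias}.

For $j\notin T^*$ we have $x_j^*=0$ and $|w_j^*|/a_\theta\le|g_j^*|\le1/4$. Hence
\[
|\psi_\theta(w_j^*)|\le\tfrac4{15}\tau\theta(g_j^*)^2\le\tfrac12d_\theta\,\rho(g_j^*)^2 .
\]
Use the second inequality in \eqref{eq:adm} with $L_j=\rho(g_j^*)^2$. It shows that these entries contribute at most $\frac12d_\theta\sqrt\rho\,\|g^*\|_2\le\sqrt k\,d_\theta$. This proves \eqref{eq:bias}.

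\emph{Induction.} We show that
\begin{equation}\label{eq:inv}
\|y^t-x^*\|_*\le40\sqrt k\,d_{\theta_t}.
\end{equation}
Comparison with $x=0$ in \eqref{eq:bpdn} gives $\|Ax^*\|_2\le2\|b\|_2$. Since $x^*$ is $K$-sparse, $\|x^*\|_*=\|x^*\|_2\le3\|b\|_2/\sqrt\rho\le3d_{\theta_0}$. So \eqref{eq:inv} holds for $t=0$.

Assume \eqref{eq:inv} for some $t$. Write $\theta=\theta_t$ and $h=y^t-x^*$, so that $w-w^*=-Eh$. By \eqref{eq:norms},
\[
\|Eh\|_{(K)}\le5\sqrt k\,a_\theta,\qquad\rho\|Eh\|_2^2\le1800k\,a_\theta^2 .
\]
In particular, fewer than $400k$ indices have $|(Eh)_j|>a_\theta/4$. Let $\hat D_j$ be the maximum of $\psi_\theta'$ on the segment from $w_j$ to $w_j^*$. If $j$ is neither one of these indices nor in $T^*$, then \eqref{eq:slope} gives
\[
\hat D_j\le10\rho\bigl((g_j^*)^2+(Eh)_j^2/a_\theta^2\bigr).
\]
Therefore
\[
\sum_j\hat D_j\le472k+10(4k+1800k)\le K .
\]
By the mean value theorem, $\psi_\theta(w)-\psi_\theta(w^*)=\bar D(w-w^*)$ for a diagonal $\bar D$ with $0\le\bar D_j\le\hat D_j$. Thus $D$ and $D-\bar D$ are admissible. By Lemma~\ref{lem:weighted}, the matrix in \eqref{eq:newton} has its spectrum in $[\frac78,\frac98]$.

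Let $q$ be the exact solution of \eqref{eq:newton}, and put $h^+=\psi_\theta(w)+D^{1/2}q-x^*$. Equation \eqref{eq:newton} says that $q=D^{1/2}E(h-h^+)$. Hence
\[
h^+=(D-\bar D)Eh-DEh^++\bigl(\psi_\theta(w^*)-x^*\bigr).
\]
By \eqref{eq:adm} and \eqref{eq:bias}, $\frac78\|h^+\|_*\le15\sqrt k\,d_\theta$. It follows that
\[
\|h^+\|_*\le18\sqrt k\,d_\theta,\qquad\|q\|_2\le\tfrac18\|h-h^+\|_*\le8\sqrt k\,d_\theta .
\]
One or more conjugate gradient steps reduce the energy norm of the error by a factor of at least $8$. So $\|\tilde q-q\|_2\le\frac18\sqrt{9/7}\,\|q\|_2\le2\sqrt k\,d_\theta$. Using \eqref{eq:adm} once more,
\[
\|y^{t+1}-x^*\|_*\le\|h^+\|_*+\|\tilde q-q\|_2\le20\sqrt k\,d_\theta\le40\sqrt k\,d_{\theta/2}.
\]
This proves \eqref{eq:inv} for all $t$. Finally, $\tau\le\|b\|_2$ gives $d_{\theta_t}\le a_0(\theta_t+\sqrt{\theta_t})\le2\rho^{-1}2^{-t/2}\|b\|_2$.
\end{proof}

For an operator with $\mathcal O(n\log n)$ products, the total cost is $\mathcal O(n\log n\log(n/\epsilon))$. Logarithmic iteration counts are already known for first-order homotopy methods \cite{XZ}, and the choice $\tilde q=0$ gives a method of that kind. Theorem~\ref{thm:alg} shows that Newton path following matches this order. It makes no claim about the number of iterations of the straight-step method implemented in \cite{FGZ}.

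\subsection{Conditioning up to the phase transition}

RIP assumptions cover only part of the region in which $\ell_1$ minimization succeeds. For random matrices, Theorem~\ref{thm:wide} applies throughout the region below the Donoho--Tanner transition \cite{DT}. We describe that region as in \cite{ALMT}. Below, $\zeta$ is a standard normal variable.

\begin{corollary}\label{cor:phase}
Let $A=(\Gamma\Gamma^\T)^{-1/2}\Gamma$, where $\Gamma$ is an $m\times n$ standard Gaussian matrix. Let $\hat x$ be deterministic with exactly $k$ nonzero entries. Suppose that $m/n\to\rho_0$ and $k/n\to\nu>0$, where
\begin{equation}\label{eq:dt}
\rho_0>\inf_{t\ge0}\bigl\{\nu(1+t^2)+(1-\nu)\,\mathbb E(|\zeta|-t)_+^2\bigr\}.
\end{equation}
Then there is $c=c(\rho_0,\nu)$ such that the following holds with probability tending to one. For all $\tau>0$, all $e$ with $\|e\|_2\le\tau\sqrt n$, and all strictly feasible pairs with $z_js_j\ge\gamma\mu$ for every $j$ and $\mu=z^\T s/(2n)\ge\tau^2/2$, the preconditioner of Theorem~\ref{thm:wide} with $l=\lfloor(m-k)/2\rfloor$ satisfies $\cond(Q^{-1}H)\le c/\gamma^2$.
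\end{corollary}

\begin{proof}
By continuity there are $t\ge0$ and $\alpha\in(0,1)$ with
\[
\rho_1:=\nu(1+t^2)+(1-\nu)\,\mathbb E\bigl(|\zeta|-(1-\alpha)t\bigr)_+^2<\rho_0 .
\]
Let $\mathcal G=\{g^0:g_\cB^0=\sgn\hat x_\cB,\ \|g_\cN^0\|_\infty\le1-\alpha\}$, and let $\mathcal K$ be the closed convex cone generated by $\mathcal G$. The statistical dimension of $\mathcal K$ equals $n$ minus the mean squared distance from a standard Gaussian vector to $\mathcal K$. Since $t\mathcal G\subset\mathcal K$, it is at least $(1-\rho_1-o(1))n$.

By \cite[Theorem I]{ALMT}, a convex cone and a uniformly random subspace share a nonzero vector with probability at least $1-\epsilon$ if their statistical dimensions sum to at least $n+\sqrt{8n\log(4/\epsilon)}$. The row space of $A$ is uniformly random and has statistical dimension $m$. So with probability tending to one it meets $\mathcal G$. This gives a certificate with margin $\alpha$ and $\|r^0\|_2^2=\|g^0\|_2^2\le n$. The gap condition of Theorem~\ref{thm:wide} then follows from $\mu\ge\tau^2/2$.

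Condition \eqref{eq:dt} implies $\nu<\rho_0$. Hence $l/n$ has a positive limit and $(k+l)/m$ has a limit below one. In this regime the Gaussian restricted isometry bounds of \cite{BCT} provide $c_1=c_1(\rho_0,\nu)\in(0,1]$ such that, with probability tending to one, every submatrix of $k+l$ columns of $\Gamma$ has smallest singular value at least $c_1\sqrt m$. Also $\|\Gamma\|_2\le3\sqrt n$ with probability tending to one. Theorem~\ref{thm:wide} thus applies with $\sigma_-=c_1^2/9$ and $\sigma_+=1/\rho$.
\end{proof}

The restriction $\mu\ge\tau^2/2$ disappears in the Basis Pursuit limit $\tau\to0$.

\section{Conclusions}

The Newton systems of an IPM for CS can be preconditioned uniformly well along the whole central path. Diagonal preconditioners fail for large $\mu$ because the scaling matrix contains the scalar term $2\mu/\tau^2$. Once this term is treated exactly, the remaining weights have trace $\mathcal O(k)$, and the RIP clusters the eigenvalues around one. For orthonormal rows the extra cost is four matrix-vector products per PCG iteration.

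Two questions remain open. Our bound in the wide neighbourhood depends on $n/k$, and we do not know whether an equally cheap preconditioner avoids this. We have also not studied the behaviour of \eqref{eq:Q} in floating-point arithmetic.

\end{document}
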